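\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{An Elementary Proof of the Greedy Guarantee in Auto-bidding based on Dual Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An advertising campaign maximizes conversions under a budget and bounds on cost-per-click (CPC). A common rule is to win each impression whose value exceeds a threshold computed from optimal dual variables. For Binary Constrained Bidding (BiCB), which has both CPC bounds, Yang, Luo, Jin and Zhu showed that this greedy rule loses at most twice the largest value of a click. The existing proofs compare it with an optimal fractional allocation, using strong duality and complementary slackness. In this paper, we prove the same inequality with none of these. Scaling the optimal dual variables down cannot decrease the dual objective, and this fact alone shows that the winning and tied impressions together are worth at least the optimum. Four more moves of the dual variables give the budget and CPC guarantees with the original constants. We also show that two conventions of the original proof, concerning ties and a binding budget, cannot be dropped.
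\end{abstract}

\keywords{Auto-bidding, Greedy Algorithm, Knapsack Problem, Dual Variables}

\maketitle

\section{Introduction}

Auto-bidding decides which impressions an advertiser buys. With a budget and bounds on cost-per-click (CPC), the best choice is the solution of a 0-1 program, which is too expensive to solve during delivery. The BiCB algorithm of Yang et al.\ \cite{yang} keeps only three dual variables and wins an impression when its value exceeds the threshold they define. The main theorem of \cite{yang} states that this greedy rule comes within the value of two clicks of the 0-1 optimum.

There are two standard routes to guarantees of this kind. The first takes an optimal solution of the linear programming (LP) relaxation and shows by complementary slackness that it agrees with the greedy rule except at ties \cite{awy,yang}. The second rounds an optimal vertex of the LP \cite{fc,pritchard}. It still needs complementary slackness to identify the result with the threshold rule. Thus both rest on strong duality, which supplies one fractional allocation that meets all the constraints and attains the dual bound.

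We observe that this allocation is not needed. The guarantee consists of separate inequalities for value, cost and clicks. Each of them says that one explicit move of the dual variables does not improve the dual objective. The inequality for value, which is the main theorem, comes from multiplying the dual variables by a number slightly less than one.

Our contributions are: 1) a proof of the main theorem of \cite{yang} from a single scaling step, with no outside result; 2) a derivation of the accompanying budget and CPC bounds from the same calculation; 3) two examples showing why the conventions of the original proof are required.

\section{Formulation and Dual Analysis}

We use the model of \cite{yang}. There are $N$ impressions. Impression $i$ has click-through rate $c_i=pctr_i\in[0,1]$, price per click $w_i=wp_i>0$ and value per click $v_i=obj_i>0$. The budget is $B>0$, and the CPC bounds are $C_u>C_l>0$. The value, cost and clicks of an allocation $x\in[0,1]^N$ are
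\[
V(x)=\sum_i c_iv_ix_i,\quad S(x)=\sum_i c_iw_ix_i,\quad K(x)=\sum_i c_ix_i .
\]
We identify a set of impressions with its indicator vector. The problem is
\begin{equation}
\max V(x)\ \ \text{s.t.}\ \ S(x)\le B,\ \ C_lK(x)\le S(x)\le C_uK(x).
\tag{LP}\label{eq:lp}
\end{equation}
Its optimum is denoted by $V_c^*$ over $[0,1]^N$ and by $V_d^*$ over $\{0,1\}^N$.

For $\lambda=(p,q_u,q_l)\in\mathbb R^3$, define the threshold of impression $i$ and the dual objective by
\begin{align}
\theta_i(\lambda)&=pw_i+q_u(w_i-C_u)+q_l(C_l-w_i),\\
D(\lambda)&=Bp+\sum_i c_i\max\{v_i-\theta_i(\lambda),0\}.
\end{align}
The \emph{optimal dual variables} $\lambda^*=(p^*,q_u^*,q_l^*)$ are any minimizer of $D$ over $\lambda\ge0$. This is the dual program of \cite{yang}, with each of its auxiliary variables $r_i$ set to the least feasible value.\footnote{In \cite{yang} the LP objective is multiplied by $C_u$ and the threshold is divided by $C_u$. Dividing the dual variables by $C_u$ removes both factors and leaves the winners unchanged. We measure value without the factor, as the error term of the original theorem does.}

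For feasible $x$ and $\lambda\ge0$, adding the three constraints with weights $p,q_u,q_l$ gives $\sum_i c_i\theta_i(\lambda)x_i\le Bp$. Hence
\begin{equation}
V(x)\le Bp+\sum_i c_i\bigl(v_i-\theta_i(\lambda)\bigr)x_i\le D(\lambda).
\label{eq:weak}
\end{equation}

\section{Solution based on Dual Scaling}

Write $\theta_i^*=\theta_i(\lambda^*)$. We consider three sets:
\begin{itemize}
\item the winners, $G=\{i:v_i>\theta_i^*\}$;
\item the ties, $T=\{i:v_i=\theta_i^*\}$;
\item their union, $H=G\cup T$.
\end{itemize}
Draw impression $i$ as the point $(w_i,v_i)$. The threshold is then a non-vertical line, with $G$ above it and $T$ on it. If the line rises slightly at the ties, the winners remain $G$. If it falls slightly, they become $H$. In either case $D$ changes linearly, and the sign of its slope gives an inequality about that set.

Table \ref{tab:moves} lists the moves we use, and Lemma \ref{lem:move} in the appendix justifies them. The first row says exactly that $D(\lambda^*)\le V(H)$. With (\ref{eq:weak}), it shows that the greedy rule loses at most the value of the ties. The other rows bound the cost and the clicks.

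\begin{table}[h]
\centering
\small
\begin{tabular}{lcccl}
\toprule
Move & Direction $d$ & $\theta_i(d)$ & Set & Consequence\\
\midrule
Scale down & $-\lambda^*$ & $-\theta_i^*$ & $H$ & $Bp^*\le\sum_{H}c_i\theta_i^*$\\
\midrule
Tilt up & $(1,0,0)$ & $w_i$ & $G$ & $S(G)\le B$\\
Shift up & $(1,0,1)$ & $C_l$ & $G$ & $C_lK(G)\le B$\\
Tilt down & $(-1,0,0)$ & $-w_i$ & $H$ & $B\le S(H)$\\
Shift down & $(-1,1,0)$ & $-C_u$ & $H$ & $B\le C_uK(H)$\\
\bottomrule
\end{tabular}
\caption{Moves from $\lambda^*$ to $\lambda^*+td$ for small $t>0$. The last two require a binding budget, as defined in Section \ref{sec:theory}.}
\label{tab:moves}
\end{table}

\section{Theoretical Analysis}
\label{sec:theory}

In this section we state the guarantee. As in \cite{yang}, let
\[
\epsilon^c=\max\Bigl(\frac{2C_u^2}{B-2C_u},\ \frac{2C_l\max_i wp_i}{B}\Bigr).
\]
Given the CPC window $[C_l-\epsilon^c,C_u+\epsilon^c]$, the greedy algorithm has three steps:
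\begin{enumerate}
\item If three of the points $(w_i,v_i)$ lie on a non-vertical line, perturb the values by sufficiently small amounts so that no three do.
\item Narrow the window to $[C_l,C_u]$ and compute optimal dual variables $\lambda^*$.
\item Win the set $G$.
\end{enumerate}
Steps 2 and 3 are the rule of \cite{yang}, and step 1 is the reduction made at the start of its proof. Let $V_d^G$ be the value of $G$, measured with the unperturbed values.

\begin{thm}[{\cite[Theorem 1]{yang}}]
\label{thm:value}
For every instance and every choice of optimal dual variables,
\begin{multline*}
V_d^G(wp,obj,B,C_u+\epsilon^c,C_l-\epsilon^c)\\
\ge V_d^*(wp,obj,B,C_u,C_l)-2\max_i obj_i .
\end{multline*}
\end{thm}

No assumption is made about which constraints are tight or about the slope of the threshold, and the perturbation adds no error term.

The purpose of $\epsilon^c$ is to keep the greedy solution inside the wider window. In checking this, \cite{yang} tacitly takes $B>2C_u$ and treats the budget constraint as an equality. The multiplier of an equality has no sign restriction. We therefore call the budget \emph{binding} if $\lambda^*$ still minimizes $D$ when $p$ is allowed to be negative. Since $D$ is convex, this always holds when $p^*>0$. It also holds whenever an LP optimum spends the whole budget (Appendix \ref{app:conv}).

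\begin{thm}
\label{thm:feas}
The greedy solution always satisfies $S(G)\le B$. If the budget is binding and $B>2C_u$, then $K(G)>0$ and
\[
C_l-\epsilon^c\le\frac{S(G)}{K(G)}\le C_u+\epsilon^c .
\]
\end{thm}

The complete proofs are in Appendices \ref{app:value} and \ref{app:feas}. Appendix \ref{app:conv} shows that Theorem \ref{thm:value} is false without step 1, and that the CPC bound is false without a binding budget. As an illustration, take a binding budget of 1000, CPC bounds 1 and 2, prices at most 4 and conversion rates at most 1. The greedy solution loses at most two conversions, and its CPC lies between 0.99 and 2.01.

\section{Discussion}

We now compare the argument with earlier ones. Yang et al.\ \cite{yang} write down five complementary slackness conditions and use them to describe an LP optimum, separating cases by the sign of $p^*+q_u^*-q_l^*$. They then perturb the instance and count the coordinates where this optimum differs from the greedy solution. The statements and constants above are theirs. We also keep their count of two ties and their final division of cost by clicks. Our proof replaces the description of the LP optimum.

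Agrawal, Wang and Ye \cite[Lemma 1]{awy} give the shortest earlier argument we know. For packing LPs with $m$ constraints in general position, they show that the threshold rule differs from an LP optimum in at most $m$ coordinates, and their reasoning adapts directly to BiCB. It takes only a few lines because it quotes the necessity of complementary slackness, which is equivalent to strong duality. A complete version must include Farkas' lemma, a separation argument or the termination of the simplex method. Our proof of Theorem \ref{thm:value} is about as long as those few lines and has no such theorem behind it. The saving is possible because $H$ need not be feasible, so we never look for fractions of the ties that meet several constraints at once. The random perturbation we use for step 1 is due to Devanur and Hayes \cite{dh} and is also used in \cite{awy}.

Frieze and Clarke \cite{fc} round an LP vertex for the multidimensional knapsack problem; see also Pritchard \cite[Lemma 3 and Corollary 4]{pritchard}. This produces a good integral allocation, but by itself says nothing about a rule computed from dual variables. Aggarwal, Badanidiyuru and Mehta \cite{abm} derive dual bidding formulas for general affine constraints. Amar and Renegar \cite{ar} obtain a loss of one impression for a budget alone, again through strong duality.

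The tools we retain are classical. Inequality (\ref{eq:weak}) is the Lagrangian bound, as in Everett \cite{everett}, and the form of $D$ is standard in online LP \cite{liye}. Reading off bounds on the points above and on an optimal line from one-sided slopes is familiar from the regression quantiles of Koenker and Bassett \cite{kb}. Our contribution is the choice of moves, in particular the scaling move, which turns this device into a bound on value.

\section{Conclusion}

We have proved the BiCB greedy guarantee from one property of the optimal dual variables: scaling them down does not decrease the dual objective. Four further moves recover the budget and CPC bounds with their original constants. The scaling step uses only that the values are positive and the constraints are linear, so it also bounds the loss by the value of the ties under other linear campaign constraints.

\appendix

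\section*{APPENDIX}

\section{Proof for Theorem \ref{thm:value}}
\label{app:value}

We begin by computing the slope of $D$. Call $d=(d_p,d_u,d_l)$ \emph{allowed} if $D(\lambda^*+td)\ge D(\lambda^*)$ for all small $t>0$. By optimality, every direction that keeps the dual variables nonnegative is allowed.

\begin{lem}
\label{lem:move}
If $d$ is allowed and $A=G\cup\{i\in T:\theta_i(d)<0\}$, then
\[
\sum_{i\in A}c_i\theta_i(d)\le Bd_p .
\]
\end{lem}

\begin{proof}
For small $t>0$, the number $v_i-\theta_i^*-t\theta_i(d)$ is positive exactly when $i\in A$. Ties contribute nothing to $D(\lambda^*)$, so
\[
0\le D(\lambda^*+td)-D(\lambda^*)=t\Bigl(Bd_p-\sum_{i\in A}c_i\theta_i(d)\Bigr).\qedhere
\]
\end{proof}

To prove the theorem, take the allowed direction $d=-\lambda^*$. Every tie has $\theta_i(d)=-v_i<0$, so $A=H$ and the lemma gives $Bp^*\le\sum_{i\in H}c_i\theta_i^*$. By (\ref{eq:weak}), every feasible $x$ satisfies
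\begin{equation}
V(x)\le D(\lambda^*)=Bp^*+\sum_{i\in H}c_i(v_i-\theta_i^*)\le V(H).
\label{eq:main}
\end{equation}
The ties lie on a non-vertical line, so $|T|\le2$ by step 1. Therefore
\begin{equation}
V_d^*\le V(H)=V(G)+V(T)\le V(G)+2\max_i v_i .
\label{eq:end}
\end{equation}

It remains to check that step 1 can be carried out and costs nothing. Choose $\eta>0$ so that $N\eta$ is less than every positive difference between the values of two sets. Add an independent uniform number from $[0,\eta]$ to each $v_i$. If three points lie on a non-vertical line, one of their values is determined by the other two and the prices, an event of probability zero. So almost every such perturbation achieves step 1. It leaves the feasible sets unchanged and preserves every strict inequality between the values of two sets. Hence (\ref{eq:main}) for the perturbed values implies $V_d^*\le V(H)$ for the original ones, and (\ref{eq:end}) holds for the original values as well. \qed

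\section{Proof for Theorem \ref{thm:feas}}
\label{app:feas}

The directions $(1,0,0)$ and $(1,0,1)$ are always allowed. They have $\theta_i(d)=w_i$ and $\theta_i(d)=C_l$ respectively, so Lemma \ref{lem:move} applies with $A=G$:
\[
S(G)\le B,\qquad C_lK(G)\le B .
\]
If the budget is binding, $(-1,0,0)$ and $(-1,1,0)$ are allowed too. They have $\theta_i(d)=-w_i$ and $\theta_i(d)=-C_u$, so the lemma applies with $A=H$:
\[
S(H)\ge B,\qquad C_uK(H)\ge B .
\]
Put $W=\max_i w_i$. Removing at most two ties gives $S(G)\ge B-2W$ and $K(G)\ge B/C_u-2>0$. Thus
\begin{align*}
\frac{S(G)}{K(G)}&\le\frac{B}{B/C_u-2}=C_u+\frac{2C_u^2}{B-2C_u}\le C_u+\epsilon^c,\\
\frac{S(G)}{K(G)}&\ge\frac{C_lS(G)}{B}\ge C_l-\frac{2C_lW}{B}\ge C_l-\epsilon^c .
\end{align*}
This proves the theorem. \qed

\section{Ties and the Binding Budget}
\label{app:conv}

This section explains the hypotheses. The proofs above do not depend on it.

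\paragraph{Ties must be broken.}
Take 200 impressions with $c_i=w_i=v_i=1$, and let $B=100$, $C_l=1/2$, $C_u=2$. For $\lambda\ge0$ the common threshold is at most $p$, so
\[
D(\lambda)\ge100p+200\max\{1-p,0\}\ge100=D(1,0,0).
\]
Equality forces $p=1$ and a threshold of 1. Without step 1 the greedy rule therefore wins nothing, while $V_d^*=100$.

\paragraph{The CPC bound needs a binding budget.}
Take two impressions with $c_i=v_i=1$ and prices 1 and 9, and let $B=100$, $C_l=2$, $C_u=3$. The allocation $(1,1/3)$ is feasible with value $4/3$, and $D(0,1/6,0)=4/3$. So $(0,1/6,0)$ is optimal by (\ref{eq:weak}). Its thresholds are $-1/3$ and 1, and only the first impression is won. The resulting CPC is 1, whereas $C_l-\epsilon^c=1.64$.

A bound in terms of clicks holds for every budget. Lemma \ref{lem:move} with $d=(0,1,0)$ and $d=(0,0,1)$, together with $|T|\le2$, gives
\[
C_lK(G)-2W\le S(G)\le C_uK(G)+2C_u .
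\]

\paragraph{Our definition covers the original setting.}
The CPC estimate in \cite{yang} starts from an LP optimum $x^*$ with $S(x^*)=B$. For this allocation, (\ref{eq:weak}) holds for every real $p$ and all $q_u,q_l\ge0$, so $D(\lambda)\ge V_c^*$ on that larger domain. The LP duality theorem \cite[Chapter 7]{schrijver} states that $V_c^*=D(\lambda^*)$, and so the budget is binding in our sense. This comparison of hypotheses is our only appeal to strong duality. It matters only when $p^*=0$, and it has no bearing on Theorem \ref{thm:value}.

\end{document}
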